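\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Rach}{\mathfrak{R}_{\mathsf{achi}}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{A Short Proof of the Hu--Ulukus Achievable Key Rate Region in Vector Linear Secure Aggregation}
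\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Hu and Ulukus on achievable individual key rates in vector linear secure aggregation. Here $K$ users hold the rows of a uniformly random matrix $\bW$ over a finite field. A server must recover $\bF\bW$ and learn nothing about $\bG\bW$, where $[\bF;\bG]$ has full row rank and $\bG$ has $N$ rows. The theorem says that keys of rate one at the users in a set $\cI$, and no keys elsewhere, suffice whenever $\rank([\bF_\cI;\bG_\cI])=\rank(\bF_\cI)+N$, and that these assignments can be time-shared. Our proof consists of two observations: the rank condition is the solvability criterion for one linear system, and the data act as a one-time pad for the keys. No null-space basis is constructed and no entropy is computed. For $\bF$ without zero columns, we also derive the converse of Hu and Ulukus from a single counting bound. Since our security argument allows nonlinear keys, it further yields a three-user example over $\mathbb{F}_3$ in which their region is strictly smaller than the capacity region.
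\end{abstract}

\section{Introduction}
In secure summation, $K$ users employ correlated keys so that a server learns the sum of their data and nothing else. Zhao and Sun \cite{ZS} determined the cost of this task per symbol of the sum: one transmitted symbol and one key symbol at each user, drawn from $K-1$ symbols of randomness.

Yuan and Sun \cite{YS} extended the problem to \emph{vector linear secure aggregation}, in which the server wants one linear function $\bF\bW$ of the data and only a second linear function $\bG\bW$ has to be hidden. They found the optimal communication rate and total key rate, and asked how long the individual keys must be. Hu and Ulukus \cite{HU} answered part of this question. Suppose that $[\bF;\bG]$ has full row rank and that $\bG$ has $N$ rows. They showed that it is enough to give keys of rate one to a set $\cI$ of users satisfying the \emph{rank-increment condition}
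\begin{align}
\rank([\bF_\cI;\bG_\cI])=\rank(\bF_\cI)+N. \label{eq:ri}
\end{align}
Time-sharing then gives a polyhedral achievable region. For $\bF$ without zero columns, they also proved a converse at its vertices.

Their achievability proof, the only one known to us, has two parts. The first builds an encoding matrix: it takes a basis of the null space of $\bF_\cI$, proves a rank identity for the image of that space under $\bG_\cI$, and selects $N$ basis vectors with independent images \cite[Lemma~2 and Claim~1]{HU}. The second verifies security through a chain of entropy identities \cite[Lemma~1]{HU}. The earlier scheme of \cite[Sec.~4.3]{YS} likewise rests on a null-space construction and an entropy chain.

In this work, we replace each part by an observation of a few lines. First, \eqref{eq:ri} says exactly that the system
\begin{align}
\bF\bP=\bzero,\qquad \bG\bP=\bI_N \label{eq:P}
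\end{align}
has a solution $\bP$ whose rows outside $\cI$ vanish. Second, if the users send $\bX=\bW+\bP\bs$ for a uniform source key $\bs$, then $\bX$ is independent of $\bs$ because \emph{the data} are uniform. Hence $\bG\bW=\bG\bX-\bs$ is still uniform once $\bX$ is known, which gives security. We also shorten the converse, removing the two-case entropy analysis of \cite[Appendix~B]{HU}.

The schemes themselves are those of \cite{HU}, up to a change of basis of the source key, and the use of additive keys annihilated by $\bF$ comes from \cite{YS}. Both of our tools are classical. One is the Rouch\'e--Capelli criterion for linear systems. The other is the one-time pad \cite{Shannon}, in the form that Forney calls the crypto lemma \cite{Forney}. Our converse bound extends an argument sketched for one three-user instance in \cite[Sec.~6, footnote~3]{YS}. None of our proofs relies on a result of \cite{YS} or \cite{HU}.

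\textit{Notation:} We write $[K]=\{1,\ldots,K\}$, $\Fq$ for the field with $q$ elements, $\bI_N$ for the identity matrix of order $N$, and $\mathsf{conv}$ for the convex hull. A semicolon stacks matrices vertically. The matrix $\bF_\cI$ consists of the columns of $\bF$ with indices in $\cI$. A random matrix is \emph{uniform} if all matrices of its size over $\Fq$ are equally likely.

\section{Problem Statement}
\subsection{System Model}
We use the model of \cite{YS,HU}. User $k\in[K]$ knows the $k$th row $W_k$ of a uniform matrix $\bW\in\Fq^{K\times L}$ and a key of $L_k$ symbols of $\Fq$. The keys are functions of a source key of $L_\Sigma$ symbols, which is independent of $\bW$. The desired and protected functions are given by $\bF\in\Fq^{M\times K}$ and $\bG\in\Fq^{N\times K}$. Throughout,
\begin{align}
\rank([\bF;\bG])=M+N. \label{eq:full}
\end{align}
The papers \cite{YS,HU} also assume that $\bF$ has no zero column. We need this only for the converse.

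\subsection{Communication Process}
User $k$ computes a message $X_k$ of $L_X$ symbols from its data and its key. The server sees $\bX=[X_1;\ldots;X_K]$. A scheme is required to satisfy
\begin{align}
\text{[Correctness]}&\quad H(\bF\bW\mid\bX)=0, \label{eq:cor}\\
\text{[Security]}&\quad I(\bG\bW;\bX\mid\bF\bW)=0. \label{eq:sec}
\end{align}

\subsection{Communication and Key Rates}
A scheme has communication rate $L_X/L$, total key rate $L_\Sigma/L$, and individual key rates $R_k=L_k/L$. A tuple $(R_1,\ldots,R_K)$ is \emph{achieved} by a correct and secure scheme with these individual key rates. The tuples so achieved, together with their limits, form the \emph{capacity region}. The rates of any one scheme are rational, so achievability of an irrational tuple is necessarily meant in this limiting sense.

\section{Main Results}
The three theorems are numbered as in \cite{HU}. The first is the main one.

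\begin{theorem}[Hu--Ulukus]\label{thm:ach}
For any $\bF,\bG$ over $\Fq$ satisfying \eqref{eq:full}, the region
\begin{align}
\Rach=\mathsf{conv}\Bigl(\bigcup_{\cI\text{ satisfies }\eqref{eq:ri}}\mathfrak{R}_\cI\Bigr)
\end{align}
is achievable, where
\begin{align}
\mathfrak{R}_\cI=\{(R_1,\ldots,R_K)\in\mathbb{R}_+^K : R_i\ge1\ \forall i\in\cI\}.
\end{align}
More precisely, each rational point of $\Rach$ is achieved by a linear scheme with communication rate $1$ and total key rate $N$, and each point of $\Rach$ is a limit of such points.
\end{theorem}

Section~\ref{sec:ach} contains the whole proof.

For the converse, call $\cI$ \emph{minimal} if it satisfies \eqref{eq:ri} and no set $\cI\setminus\{i\}$ with $i\in\cI$ does.

\begin{theorem}[Hu--Ulukus]\label{thm:size}
If $\cI$ is minimal, then the columns of $[\bF_\cI;\bG_\cI]$ are linearly independent. Equivalently, $|\cI|=\rank(\bF_\cI)+N$.
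\end{theorem}

This is proved in Appendix~A.

\begin{theorem}\label{thm:conv}
Assume \eqref{eq:full} and that $\bF$ has no zero column. If a correct and secure scheme gives keys only to users in $\cI$, then $\cI$ satisfies \eqref{eq:ri}. For any minimal set $\cI$, every correct and secure scheme obeys
\begin{align}
R_i+\sum_{k\notin\cI}R_k\ge1,\qquad i\in\cI. \label{eq:conv}
\end{align}
In particular, if only the users in a minimal set hold keys, each of them has $R_i\ge1$.
\end{theorem}

This is proved in Appendix~B.

\begin{remark}
The first and last assertions form \cite[Theorem~3]{HU}. Inequality \eqref{eq:conv} is slightly stronger and passes to limits, so it holds on the whole capacity region.
\end{remark}

\section{Illustrative Examples}
The first example shows the argument in a small case. The second uses it with nonlinear keys. Neither is needed for the proofs.

\begin{example}[{\cite[Example~1]{HU}}]
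Over $\mathbb{F}_3$, let $\bF=[1\ 1\ 1]$ and $\bG=[1\ 0\ 1]$. For $\cI=\{1,2\}$, system \eqref{eq:P} is solved by $\bP=[1;-1;0]$. With a uniform key symbol $S$, the messages are
\begin{align}
\bX=[W_1+S;\ W_2-S;\ W_3].
\end{align}
They add up to $W_1+W_2+W_3$. They are uniform for each value of $S$, so they say nothing about $S$. Hence $W_1+W_3=X_1+X_3-S$ is uniform given $\bX$.
\end{example}

\begin{example}\label{ex:nonlin}
Over $\mathbb{F}_3$, let $\bF=[1\ 1\ 1]$ and $\bG=[1\ 2\ 0]$. Condition \eqref{eq:ri} holds exactly when $|\cI|\ge2$, so $R_1+R_2+R_3\ge2$ on $\Rach$.

Take $L=11$. Choose the columns of $\bZ\in\mathbb{F}_3^{3\times 11}$ independently and uniformly among the three standard basis vectors. Then $\bF\bZ$ is the all-one row and $\bG\bZ$ is uniform. By Lemma~\ref{lem:mask} below, $\bX=\bW+\bZ$ is correct and secure. Each row of $\bZ$ lies in $\{0,1\}^{11}$, and $2^{11}=2048<2187=3^7$, so a user can store its row in seven symbols. This achieves $(7/11,7/11,7/11)$, whose coordinates sum to $21/11<2$. Thus $\Rach$ is strictly smaller than the capacity region in this instance.
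\end{example}

\begin{remark}
In Example~\ref{ex:nonlin}, the first two rows of $\bZ$ and their sum take few values, while their difference $\bG\bZ$ takes many. The example was suggested by the sum-difference constructions described by Katz and Tao \cite[Sec.~1]{KT}, who trace them to Ruzsa.
\end{remark}

\section{Achievability Proof}\label{sec:ach}
\subsection{A Framework for Additive Keys}
\begin{lemma}\label{lem:mask}
Let $\bZ\in\Fq^{K\times L}$ be a random matrix, independent of $\bW$, such that $\bF\bZ$ is constant and $\bG\bZ$ is uniform. Give row $k$ of $\bZ$ to user $k$. Then $\bX=\bW+\bZ$ is correct and secure.
\end{lemma}

\begin{proof}
The server recovers $\bF\bW$ by subtracting the constant $\bF\bZ$ from $\bF\bX$. Given any value of $\bZ$, the matrix $\bX$ is uniform, so $\bX$ and $\bZ$ are independent. Given any value of $\bX$, the matrix
\begin{align}
\bG\bW=\bG\bX-\bG\bZ
\end{align}
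is therefore uniform. So $\bG\bW$ is independent of $\bX$, which determines $\bF\bW$, and \eqref{eq:sec} follows.
\end{proof}

\subsection{Design of the Encoding Matrix}
\begin{lemma}\label{lem:P}
A set $\cI$ satisfies \eqref{eq:ri} if and only if the columns of $[\bzero;\bI_N]$ lie in the column space of $[\bF_\cI;\bG_\cI]$, that is, if and only if \eqref{eq:P} has a solution $\bP\in\Fq^{K\times N}$ whose rows outside $\cI$ vanish.
\end{lemma}

\begin{proof}
Clearing $\bG_\cI$ by column operations shows that
\begin{align}
\rank\begin{bmatrix}\bF_\cI&\bzero\\ \bG_\cI&\bI_N\end{bmatrix}=\rank(\bF_\cI)+N.
\end{align}
So \eqref{eq:ri} says that appending the columns of $[\bzero;\bI_N]$ to $[\bF_\cI;\bG_\cI]$ does not increase the rank.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ach}]
Let $\cI_1,\ldots,\cI_L$ be sets satisfying \eqref{eq:ri}, with repetitions allowed, and let $\bP_1,\ldots,\bP_L$ be the matrices given by Lemma~\ref{lem:P}. From a uniform source key $[\bs_1\ \cdots\ \bs_L]\in\Fq^{N\times L}$, form
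\begin{align}
\bZ=[\bP_1\bs_1\ \cdots\ \bP_L\bs_L].
\end{align}
Then $\bF\bZ=\bzero$ and $\bG\bZ=[\bs_1\ \cdots\ \bs_L]$, so Lemma~\ref{lem:mask} applies. The communication rate is $1$, the total key rate is $N$, and user $k$ stores one symbol for each $t$ with $k\in\cI_t$.

It remains to choose the sets. For $(R_1,\ldots,R_K)\in\Rach$, there are weights $\lambda_\cI\ge0$ on the sets satisfying \eqref{eq:ri} such that
\begin{align}
\sum_{\cI}\lambda_\cI=1,\qquad \sum_{\cI\ni k}\lambda_\cI\le R_k\quad\forall k\in[K].
\end{align}
If the $R_k$ are rational, these constraints define a nonempty rational polytope, so the weights can be taken rational. Choose $L$ so that all $L\lambda_\cI$ and $LR_k$ are integers, and use each $\cI$ exactly $L\lambda_\cI$ times. User $k$ then stores at most $LR_k$ symbols, and padding with zeros gives equality. Finally, increasing a coordinate never leaves $\Rach$, so every point of $\Rach$ is a limit from above of rational points of $\Rach$.
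\end{proof}

\appendix

\subsection{Proof of Theorem~\ref{thm:size}}
As in \cite{HU}, we delete a redundant column. If the column of $[\bF_\cI;\bG_\cI]$ indexed by $i$ were a combination of the others, deleting it would preserve the column space. By Lemma~\ref{lem:P}, the set $\cI\setminus\{i\}$ would then satisfy \eqref{eq:ri}, contrary to minimality. So the columns are independent, and \eqref{eq:ri} gives their number. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:conv}}
All assertions follow from one bound.

\begin{lemma}\label{lem:count}
Assume \eqref{eq:full} and that $\bF$ has no zero column. Let $\ba=\bc\bF+\bb\bG$ for row vectors $\bc$ and $\bb$ with $\bb\ne\bzero$. Then every correct and secure scheme satisfies
\begin{align}
\sum_{k:\,a_k\ne0}R_k\ge1.
\end{align}
\end{lemma}

\begin{proof}
The message and key of user $k$ determine $W_k$. Indeed, fix any possible value of all the keys and of the other users' data. Every value of $W_k$ remains possible. Distinct values of $W_k$ give distinct values of $\bF\bW$, since column $k$ of $\bF$ is nonzero. By correctness, they must give distinct values of $X_k$.

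Now condition on a value $\bX=\bx$ of positive probability. By correctness, $\bF\bW$ is constant. By security, $\bG\bW$ has the same law as it has given $\bF\bW$ alone, and this law is uniform by \eqref{eq:full}. Hence $\ba\bW=\bc\bF\bW+\bb\bG\bW$ takes all $q^L$ values. By the first paragraph, $\ba\bW$ is now a function of the keys of the users with $a_k\ne0$. Together these keys must therefore have at least $L$ symbols.
\end{proof}

Suppose that $\cI$ violates \eqref{eq:ri}. By Lemma~\ref{lem:P}, some row vector $[\bc\ \bb]$ annihilates $[\bF_\cI;\bG_\cI]$ but not $[\bzero;\bI_N]$. Then $\bb\ne\bzero$ and $\ba=\bc\bF+\bb\bG$ vanishes on $\cI$. By Lemma~\ref{lem:count}, some user outside $\cI$ holds a key. This proves the first assertion.

Next let $\cI$ be minimal and let $i\in\cI$. By Theorem~\ref{thm:size}, the rows of $[\bF_\cI;\bG_\cI]$ span $\Fq^{1\times|\cI|}$. So some $\ba=\bc\bF+\bb\bG$ equals $1$ at $i$ and $0$ on $\cI\setminus\{i\}$. Let $\bP$ be given by Lemma~\ref{lem:P}. Then $\bb=\ba\bP$ by \eqref{eq:P}, and $\ba\bP$ is row $i$ of $\bP$. This row is nonzero, since otherwise $\cI\setminus\{i\}$ would satisfy \eqref{eq:ri} by Lemma~\ref{lem:P}. Lemma~\ref{lem:count} now gives \eqref{eq:conv}. \hfill$\square$

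\end{document}
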